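# Robust Covariance Estimation with a Fréchet Median: Achieving the Optimal Rate from Five Suboptimal Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet median of independent estimators is a standard device for raising a confidence level while retaining the accuracy of the inputs. We ask whether the median of a fixed number of inputs can have a better rate than all of them. For sample covariance matrices it can, if the affine invariant metric is built from the trace norm. Under bounded kurtosis, the median of five ordinary sample covariance matrices has relative spectral error $O(\sqrt{d/n})$. This is the minimax rate, obtained with no logarithmic factor and no truncation. Each input can be worse by a factor of order $\sqrt d$, and so can the Riemannian and Bures–Wasserstein medians. With only $p\in(2,4]$ moments, order $1/(p-2)$ blocks are necessary and sufficient for our estimator to attain the minimax rate $(d/n)^{1-2/p}$, and further blocks give exponential concentration.

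## 1 Introduction

Heavy tails damage a sample covariance matrix in two ways. Its deviation probabilities decay only polynomially. In high dimensions its typical spectral error also grows, because a few long observations create spurious eigenvalues. Taking a median over blocks is the usual remedy for the first defect. The second is usually treated by truncating or trimming the data.

Kim, Park and Bhattacharya (2025) extend the median technique to CAT($\kappa$) spaces. They apply it to sample covariance matrices under the affine invariant Riemannian metric and the Bures–Wasserstein metric, with five blocks in their main experiment. As in Minsker (2015), the analysis calls each block good or bad, and shows that the median is about as accurate as a good block.

Their example shows that the metric on the parameter space is something the statistician chooses. This suggests a question: *is there a metric whose Fréchet median is accurate even when every block is bad?* There is room for one, since each sample covariance matrix errs in only a few directions, and these differ from block to block.

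We answer the question in three steps.

1. We show that the median for the affine invariant trace metric is accurate whenever no direction is wrong in too many inputs (Section 3).
2. We show that independent sample covariance matrices err on nearly orthogonal subspaces. A bounded number of them therefore has a minimax optimal median (Section 4.1).
3. We show that the rate and the order of the number of blocks are sharp, and that the two metrics used by Kim et al. do not have this property (Section 4.2).

## 2 Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the Loewner order. For a symmetric matrix $A$, $\mathbf 1\{A\in S\}$ is its spectral projection for the set $S$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 Affine invariant metrics and their medians

For $d\times d$ symmetric positive definite (SPD) matrices $A,B$, let $d_1(A,B)$, $d_2(A,B)$ and $d_\infty(A,B)$ be the trace, Frobenius and operator norms of $\log(A^{-1/2}BA^{-1/2})$. All three are metrics, invariant under congruence and inversion (Bhatia, 2003).

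The metric $d_2$ is the Riemannian metric $d_{AI}$ of Kim et al.; its median is also studied by Nakagawa (2026). Our loss is the Thompson metric $d_\infty$. The bound $d_\infty(M,\Sigma)\le\mu$ means $e^{-\mu}\Sigma\preceq M\preceq e^{\mu}\Sigma$.

**Definition 2.1 (Trace median).** A *trace median* of SPD matrices $A_1,\dots,A_k$ is any SPD minimizer of
$$F(M)=\frac1k\sum_{j=1}^k d_1(M,A_j).$$

Minimizers exist because $F$ has compact sublevel sets, and the set of minimizers is equivariant under congruence. All our bounds hold for every minimizer simultaneously.

### 2.2 Robust covariance estimation

Let $X_1,\dots,X_n$ be independent copies of a centered vector $X\in\mathbb R^d$ with SPD covariance $\Sigma$. We assume that, for some $p\in(2,4]$,
$$\big(\mathbb E|\langle X,y\rangle|^p\big)^{1/p}\le L\,(y^\top\Sigma y)^{1/2}\qquad\text{for all }y\in\mathbb R^d.\tag{1}$$

Under (1), Tikhomirov (2018) bounds the relative spectral error of the sample covariance matrix, up to a constant depending on $p$, by
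$$\frac1n\max_i|\Sigma^{-1/2}X_i|^2+L^2(d/n)^{1-2/p}\log^4(n/d).$$
The first term can be of order $d^{2/p}(d/n)^{1-2/p}$.

For $p=4$, Ostrovskii and Rudi (2019) obtain relative error $O(L^2\sqrt{d\log(4d/\delta)/n})$ at confidence $1-\delta$, by iterated truncation. For $p\ge4$, Oliveira and Rico (2024) and Abdalla and Zhivotovskiy (2022) attain the Gaussian operator norm rate, with estimators that are not computationally efficient.

### 2.3 Aggregation of estimators

The boosting bounds of Minsker (2015), Hsu and Sabato (2016) and Kim et al. (2025) multiply the radius of the inputs by a constant of at least one. Minsker and Strawn (2023) show that a geometric median can also benefit from averaging over many blocks. Lodhia, Levin and Levina (2022) find a constant factor gain for harmonic means of Wishart matrices. The gain we seek is a power of $d$, with $k$ fixed.

Losses given by the trace of a matrix function appear in Minsker and Wei (2020). The use of the trace norm to isolate a low rank component is familiar from Candès, Li, Ma and Wright (2011).

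## 3 Main result: Boosting direction by direction

Fix a target $\Sigma$ and $\epsilon>0$. The *error projection* of an SPD matrix $A$ is
$$Q_\epsilon(A)=\mathbf 1\big\{\Sigma^{-1/2}A\Sigma^{-1/2}\notin[(1+\epsilon)^{-1},\,1+\epsilon]\big\}.$$
It takes the place of the indicator that an estimator is bad.

**Lemma 3.1 (Directional discrepancy near the trace median).** Let $0<\alpha<1/4$ and $K_\alpha=\sqrt2/(1-2\sqrt\alpha)$. If $\frac1k\sum_jQ_\epsilon(A_j)\preceq\alpha I$, then every trace median $M$ of $A_1,\dots,A_k$ satisfies
$$1-e^{-d_\infty(M,\Sigma)}\le K_\alpha\epsilon .$$

The hypothesis allows every $d_\infty(A_j,\Sigma)$ to be arbitrarily large, and the projections need not commute. The proof, in Appendix A.1, tests the optimality of $M$ along an extreme eigenvector.

Write $\psi(\alpha,\alpha_0)=(1-\alpha)\log\frac{1-\alpha}{1-\alpha_0}+\alpha\log\frac{\alpha}{\alpha_0}$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 5.1). If $0\preceq Z_j\preceq I$ are independent $d\times d$ matrices with $\mathbb EZ_j\preceq\alpha_0I$, and $\alpha_0\le\alpha<1$, then
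$$\mathbb P\Big[\Big\|\frac1k\sum_{j=1}^kZ_j\Big\|\ge\alpha\Big]\le d\,e^{-k\psi(\alpha,\alpha_0)}\le d\,(e\alpha_0/\alpha)^{\alpha k}.\tag{2}$$
The last bound holds trivially if $\alpha_0>\alpha$. Lemma 3.1 and (2) immediately give the following.

**Theorem 3.2 (Boosting a directionally weak estimator).** Let $A_1,\dots,A_k$ be independent SPD estimators with $\mathbb EQ_\epsilon(A_j)\preceq\alpha_0I$, where $0<\alpha_0<\alpha<1/4$. With probability at least $1-de^{-k\psi(\alpha,\alpha_0)}$, every trace median $M$ satisfies $1-e^{-d_\infty(M,\Sigma)}\le K_\alpha\epsilon$.

This general bound needs order $\log d$ inputs. Splitting the sample into that many blocks costs a logarithmic factor in the rate. We remove this cost for sample covariance matrices next.

## 4 Statistical applications

### 4.1 Boosting a sample covariance estimator to the optimal rate

**Algorithm 1 (Trace median of sample covariances).**

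1. Form $k$ disjoint blocks of $m=\lfloor n/k\rfloor$ observations.
2. Let $A_j$ be the average of $X_iX_i^\top$ over block $j$. If $A_j$ is singular, replace it by the full sample covariance matrix.
3. Return a trace median $\widehat\Sigma$ of $A_1,\dots,A_k$.

If the full sample covariance matrix is singular, we count the outcome as a failure.

The next proposition is the main probabilistic step. Five mutually orthogonal projections have an average of norm at most $0.2$. The error projections of five independent blocks come close to this.

**Proposition 4.1 (Near orthogonality of the errors).** There is an absolute constant $\gamma_0\in(0,1)$ with the following property. Let $2<p\le4$ and $0<\gamma\le\gamma_0$. Let $u\in\mathbb R^d$ be a random vector with
$$m\,\mathbb E|\langle u,y\rangle|^p\le\zeta:=\gamma d^{1-p/2}\qquad\text{for all unit }y.\tag{3}$$
Let $Y_1,\dots,Y_5$ be independent copies of $Y=\sum_{i=1}^m(u_iu_i^\top-\mathbb Euu^\top)$, where the $u_i$ are independent copies of $u$. Then there is a matrix $V=V(Y_1,\dots,Y_5)$ with $0\preceq V\preceq CI$ such that
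$$\frac15\sum_{j=1}^5\mathbf 1\{|Y_j|>400\}\preceq0.21\,I+V,\qquad\|\mathbb EV\|\le C\sqrt\zeta,\qquad\mathbb E\operatorname{tr}V\le Cd\zeta .$$
Moreover, $V\succeq I$ whenever some $Y_j$ has an eigenvalue below $-1$.

**Theorem 4.2 (Optimal rate and exponential concentration).** Assume (1). Each statement below holds whenever the error bound in it is at most $1$.

(a) If $p=4$, $k\ge5$ and $\delta\in(0,1)$, then
$$\mathbb P\Big[d_\infty(\widehat\Sigma,\Sigma)>CL^2\sqrt{\frac{dk}{\delta n}}\Big]\le\delta .$$

(b) If $2<p\le4$ and $k\ge C/(p-2)$, then
$$\mathbb P\Big[d_\infty(\widehat\Sigma,\Sigma)>CL^2\Big(\frac{dk}{n}\Big)^{1-2/p}\Big]\le(2d^{\,p-2})^{-ck}.$$

Both results are proved in Appendix A.2.

**Remark 4.3.**

1. For $k=\lceil C/(p-2)\rceil$, the factor $k^{1-2/p}$ is bounded by an absolute constant. Part (b) then gives error $CL^2(d/n)^{1-2/p}$ with probability at least $1-1/d$. Both the maximum and the logarithm in Tikhomirov's bound are absent. The algorithm does not use $L$.

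2. For $p=4$, take $k=\lceil C\log(2d/\delta)/\log(2d)\rceil$. At confidence $1-\delta$ the error is at most
$$CL^2\sqrt{\frac dn\cdot\frac{\log(2d/\delta)}{\log(2d)}} .$$
This improves the bound of Ostrovskii and Rudi by a factor of order $\sqrt{\log 2d}$ at every confidence level. For very small $\delta$, the inefficient estimators of Section 2.2 still depend more favorably on $\delta$.

3. One estimator serves both metrics of Kim et al. If $d_\infty(\widehat\Sigma,\Sigma)\le\mu\le1$, then $d_{AI}(\widehat\Sigma,\Sigma)\le\mu\sqrt d$ and $d_{BW}(\widehat\Sigma,\Sigma)\le\mu\sqrt{\operatorname{tr}\Sigma}$. For the latter, use $d_{BW}(UU^\top,\Sigma)\le\|U-\Sigma^{1/2}\|_F$ with $U=\Sigma^{1/2}(\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2})^{1/2}$.

### 4.2 Sharpness

**Proposition 4.4.** Let $2<p\le4$. In (a) and (b), fix $k$, let $d$ be sufficiently large, and then let $n=km$ be sufficiently large. In each part there is a centered law satisfying (1) with $L\le3$ under which the conclusion has probability at least $1/2$.

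(a) Every $A_j$, and every SPD Fréchet median of the $A_j$ for $d_{AI}$ or $d_{BW}$, has $d_\infty$ error at least $c_k\,d^{2/p}(d/n)^{1-2/p}$.

(b) Put $s=\lfloor k/2\rfloor+1$ and suppose $s(p-2)<2$. Then every trace median has $d_\infty$ error at least $c_k\,d^{\chi}(d/n)^{1-2/p}$, where $\chi=(2/s-p+2)/p>0$.

(c) If $n\ge d\ge C$, any given estimator has $d_\infty$ error at least $c\,(d/n)^{1-2/p}$.

Here $c_k>0$ depends only on $k$. The proof is in Appendix A.2.

For $p=4$ and $k=5$, Theorem 4.2(a) applies to the law in part (a). The trace median then beats all five inputs, and both medians of Kim et al., by a factor of order $\sqrt d$.

## 5 Implementation

The objective $F$ is convex along the geodesics of $d_{AI}$ (Bhatia, 2003), and it is $\sqrt d$-Lipschitz for that metric. Evaluating it takes $k$ generalized eigenvalue decompositions.

Exact minimization is unnecessary. Suppose $F(M')\le\min F+\epsilon/100$, and let $M$ minimize $F+d_1(\cdot,M')/100$. Then $d_1(M,M')\le\epsilon$, and the optimality condition (4) below holds at $M$ with $0.495$ in place of $1/2$. For $\alpha=0.23$, the proof of Lemma 3.1 gives $1-e^{-d_\infty(M,\Sigma)}\le40\epsilon$.

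Theorem 4.2 therefore also holds, with larger constants, when the objective gap is a small constant multiple of the stated error. We have not optimized the constants, and we report no simulations.

## 6 Conclusion

With the trace metric, a Fréchet median repairs both the confidence and the rate of the sample covariance matrix. Three questions remain.

1. Do three blocks suffice for $p=4$? Lemma 3.1 does not reach the required level $\alpha=1/3$.
2. What is the exact number of blocks needed for each $p<4$?
3. Is there an analogue in other symmetric spaces of high rank, or in Euclidean buildings?

## A Deferred proofs

### A.1 Proofs in Section 3

We first record an optimality condition. Let $M$ be a trace median and $B_j=M^{-1/2}A_jM^{-1/2}$. For every unit vector $y$,
$$\frac1k\sum_j|\mathbf 1\{B_j\ge1\}y|^2\ge\frac12,\qquad\frac1k\sum_j|\mathbf 1\{B_j\le1\}y|^2\ge\frac12.\tag{4}$$

To see this, put $M_\tau=M^{1/2}(I+\tau yy^\top)^{-1}M^{1/2}$. The matrix $M_\tau^{-1}A_j$ has the same eigenvalues as $B_j+\tau B_j^{1/2}yy^\top B_j^{1/2}$. In each eigenspace of $B_j$, with projection $P$, at most one eigenvalue moves to first order in $\tau$, and its logarithm has velocity $|Py|^2$.

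The right derivative of $d_1(M_\tau,A_j)$ at $0$ is therefore $2|\mathbf 1\{B_j\ge1\}y|^2-1$. Minimality gives the first inequality in (4). Taking $\tau<0$ gives the second.

**Proof of Lemma 3.1.** By congruence, assume $\Sigma=I$. Let $\mu=d_\infty(M,I)$, which we may assume positive, and $b=e^{-\mu}$. Inverting all matrices preserves the error projections, so we may assume $\lambda_{\max}(M)=e^\mu$. Let $y$ be a corresponding unit eigenvector, and put $N=(bM)^{1/2}$. Then
$$Ny=y,\qquad bI\preceq N\preceq I,\qquad\|N-bN^{-1}\|\le1-b .$$

Fix $j$ and drop it from the notation, so that $B=bN^{-1}AN^{-1}$. Write $Q=Q_\epsilon(A)$ and define
$$f=\mathbf 1\{B\ge1\}y,\qquad h=(1-b)(B-b)^{-1}f,$$
with the inverse taken on the range of $\mathbf 1\{B\ge1\}$. Since $(1-b)/(x-b)\in(0,1]$ for $x\ge1$, we have $|h|^2+|f-h|^2\le|f|^2$.

Multiplying $(B-b)h=(1-b)f$ by $N$ and rearranging gives
$$g:=b(A-I)N^{-1}h=(1-b)N(f-h)+(N-bN^{-1})h .$$
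The first expression for $g$ gives $|(I-Q)g|\le\epsilon|f|$. The second gives
$$|g|\le\sqrt2(1-b)|f|,\qquad\langle g,y\rangle=(1-b)\langle f,y\rangle=(1-b)|f|^2 .$$
Since $\langle g,y\rangle\le|(I-Q)g|+|g|\,|Qy|$, it follows that
$$|f|\le\frac{\epsilon}{1-b}+\sqrt2\,|Qy| .$$
Take the root mean square over $j$ and use (4). This yields $1/\sqrt2\le\epsilon/(1-b)+\sqrt{2\alpha}$, which is the claim. ∎

### A.2 Proofs in Section 4

Assume (3) with $\gamma\le1$. Write $w(u)=\min(1,|u|^2)$ and $\sigma=\|\mathbb Euu^\top\|$. Then
$$m\mathbb E|u|^p\le\gamma d,\qquad m\mathbb E[w(u)uu^\top]\preceq\gamma I,\qquad m\sigma^2\le\zeta .\tag{5}$$
The first bound follows from $|u|^p\le d^{p/2-1}\sum_a|\langle u,e_a\rangle|^p$. The second follows from $w(u)\le|u|^{p-2}$ and Hölder's inequality. The third follows from $\sigma^2\le(\zeta/m)^{4/p}\le\zeta/m$.

We need a lower tail bound. Bounds of this kind are due to Oliveira (2016) and Yaskov (2014), and our proof uses Oliveira's PAC-Bayesian method.

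**Lemma A.1.** Under (3) with $\gamma\le1$, there is a random variable $\Xi\ge0$ with $\mathbb E\Xi^2\le6\gamma/d\le6\zeta$ and
$$Y\succeq\sum_{i:\,|u_i|>1}u_iu_i^\top-(12\sqrt\gamma+\Xi)I .$$

*Proof.* Define $Y'$ like $Y$, using the vectors $u_i\mathbf 1_{|u_i|\le1}$. By (5),
$$Y\succeq Y'+\sum_{|u_i|>1}u_iu_i^\top-\gamma I .$$

Put $\theta=d\gamma^{-2/p}$, so that $\theta^{p/2}\zeta=d$, and let $f(g)=-\theta g^\top Y'g-d|g|^p$. The inequality $e^{-x}\le1-x+x^{p/2}$ for $x\ge0$ gives $\mathbb Ee^{f(g)}\le1$ for each $g$. Hence $Z=\log\int e^f\,dN(0,I/d)$ satisfies $\mathbb Ee^Z\le1$, and so $\mathbb EZ_+^2\le2$.

The variational formula for relative entropy gives $\int f\,dN(y,I/d)\le d/2+Z$ for all unit $y$. Since $\int|g|^p\,dN(y,I/d)\le10$, we obtain
$$-y^\top Y'y\le\frac{|\operatorname{tr}Y'|}{d}+\sqrt\gamma\Big(10.5+\frac{Z_+}{d}\Big).$$
Take $\Xi=(|\operatorname{tr}Y'|+\sqrt\gamma Z_+)/d$, and note that $\mathbb E(\operatorname{tr}Y')^2\le m\mathbb E|u|^p\le\gamma d$. ∎

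**Proof of Proposition 4.1.** We show that the matrix
$$\Gamma=\frac15\sum_j(I+Y_j)^{-1}$$
has almost no spectrum appreciably below $4/5$. The strategy of linearizing and comparing expected resolvents is that of Haagerup and Thorbjørnsen (2005). The rank one expansions are as in Bai and Silverstein (1998). The particular linearization below has an inverse that is positive on each data block, which lets us handle arbitrarily long vectors.

*Step 1: Linearization.* Put $\eta=1/400$ and $s_0=4/5-\eta$. Let $J:\mathbb R^d\to\mathbb R^{5d}$ be the isometry $x\mapsto(x,\dots,x)/\sqrt5$. For $s\in[0,s_0]$ define
$$H_0=\begin{pmatrix}I&J\\J^\top&sI\end{pmatrix},\qquad H=H_0+\operatorname{diag}(Y_1,\dots,Y_5,0)=H_0+\sum_{i=1}^{5m}(v_iv_i^\top-\mathbb Ev_iv_i^\top).$$
The $v_i$ are independent, and each is a copy of $u$ placed in one of the first five blocks.

Each of the first five diagonal blocks of $H_0^{-1}$ equals $\big(1-\frac1{5(1-s)}\big)I$, which is positive. So there is an absolute $a\in(0,1)$ such that, for all $s\in[0,s_0]$,
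$$\|H_0^{-1}\|\le1/a,\qquad v_i^\top H_0^{-1}v_i\ge2a|v_i|^2 .$$
Let $\mathcal D$ be the set of complex matrices $G$ with $\|G-H_0^{-1}\|\le a$. On $\mathcal D$,
$$|1+v_i^\top Gv_i|\ge1+a|v_i|^2 .\tag{6}$$

*Step 2: A deterministic comparison.* For $G\in\mathcal D$, set
$$\mathcal S(G)=-\sum_i\mathbb E\Big[v_iv_i^\top\frac{v_i^\top Gv_i}{1+v_i^\top Gv_i}\Big].$$
By (5), (6) and Cauchy–Schwarz, $\|\mathcal S(G)\|\le C\gamma$ and $\|\mathcal S(G)-\mathcal S(G')\|\le C\gamma\|G-G'\|$. Using a singular value decomposition of $G-G'$, we also get
$$\|\mathcal S(G)-\mathcal S(G')\|_1\le C\sum_i\mathbb E\big[w(v_i)\,|v_i^\top(G-G')v_i|\big]\le C\gamma\|G-G'\|_1 .$$

Choose the absolute constants $r\in(0,1)$ and $\gamma_0$ small enough that the following holds for $|z|<2r$. The map
$$\Psi_z(G)=(H_0-z+\mathcal S(G))^{-1}$$
sends $\mathcal D$ to within $a/4$ of $H_0^{-1}$, and is a $\frac12$-contraction in both norms. Its fixed point $G(z)$ is holomorphic in $|z|<2r$, being a uniform limit of holomorphic iterates.

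*Step 3: Fluctuations.* Fix $z$ with $|z|=r$ and $\nu=|\operatorname{Im}z|>0$. We write $\lesssim$ for an inequality up to a factor $C\nu^{-C}$. Define
$$R=(H-z)^{-1},\quad R_i=(H-v_iv_i^\top-z)^{-1},\quad\bar R=\mathbb ER,\quad b_i=v_i^\top R_iv_i .$$

Let $\omega_i-1$ be the norm of the negative part of $H-v_iv_i^\top$. The pair $(R_i,\omega_i)$ is independent of $v_i$. Lemma A.1, applied with $m$ or $m-1$ summands, and the bound $\sigma\le1$ give $\mathbb E\omega_i^2\le C$.

By the spectral theorem, the imaginary part of $(z+\omega_i-1)b_i$ is zero or has the sign of $\operatorname{Im}z$. Hence $|(z+\omega_i-1)(1+b_i)|\ge\nu$, and so $|1+b_i|\ge\nu/\omega_i$. The Sherman–Morrison formula gives
$$R_i-R=\frac{R_iv_iv_i^\top R_i}{1+b_i},\qquad v_i^\top R=\frac{v_i^\top R_i}{1+b_i}.$$
Since also $\|R_i-R\|\le2/\nu$, any deterministic complex unit vectors $x,y$ satisfy
$$|x^\top(R_i-R)y|\le\frac{2\omega_i}{\nu}\min\big(1,\,|x^\top R_iv_i|\,|v_i^\top R_iy|\big).$$

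Integrating first over $v_i$ gives
$$\|\mathbb ER_i-\bar R\|\lesssim\sigma .\tag{7}$$
Similarly, (3) and the inequality $\min(1,t)^2\le t^{p/2}$ give $\sum_i\mathbb E|x^\top(R_i-R)y|^2\lesssim\zeta$. By the Efron–Stein inequality, this sum bounds the variance of $x^\top Ry$. It also bounds each of its own terms. Therefore
$$\mathbb E|x^\top(R_i-\bar R)y|^2\lesssim\zeta .\tag{8}$$

*Step 4: An approximate equation.* Suppose for now that $\bar R\in\mathcal D$. Put
$$\bar b_i=v_i^\top\bar Rv_i,\qquad\Delta_i=\frac{b_i-\bar b_i}{1+\bar b_i},\qquad w_i=w(v_i).$$
By (6)–(8),
$$|\mathbb E[\Delta_i\mid v_i]|\lesssim\sigma,\qquad\mathbb E[|\Delta_i|^2\mid v_i]\lesssim\zeta w_i^2 .\tag{9}$$
We also have the identity
$$v_i^\top R=\frac{v_i^\top R_i}{1+\bar b_i}-\Delta_i\,v_i^\top R .\tag{10}$$
Inserting it in $\mathbb E[(H-z)R]=I$ gives $(H_0-z+\mathcal S(\bar R))\bar R=I-\mathcal E_1+\mathcal E_2$, where
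$$\mathcal E_1=\sum_i\mathbb E\Big[\frac{v_iv_i^\top}{1+\bar b_i}\Big](\mathbb ER_i-\bar R),\qquad\mathcal E_2=\sum_i\mathbb E[\Delta_iv_iv_i^\top R].$$

By (5) and (7), $\|\mathcal E_1\|\lesssim m\sigma^2\le\zeta$. Hence also $\|\mathcal E_1\|_1\lesssim d\zeta$.

For $\mathcal E_2$, use $|v_i^\top Ry|\le\omega_i\nu^{-1}|v_i^\top R_iy|$, together with (5) and (9). Terms with $v_i=0$ vanish, and
$$|x^\top\mathcal E_2y|\le\Big(\sum_i\mathbb E\frac{|x^\top v_i|^2|\Delta_i|^2}{w_i}\Big)^{1/2}\Big(\sum_i\mathbb E\,w_i|v_i^\top Ry|^2\Big)^{1/2}\lesssim\sqrt\zeta .$$

For its trace norm, apply (10) once more. For deterministic $U$ with $\|U\|\le1$,
$$\operatorname{tr}(\mathcal E_2U)=\sum_i\mathbb E\Big[\Delta_i\frac{v_i^\top\bar RUv_i}{1+\bar b_i}+\Delta_i\frac{v_i^\top(R_i-\bar R)Uv_i}{1+\bar b_i}-\Delta_i^2\,v_i^\top RUv_i\Big].$$
Condition on $v_i$. By (8) and (9), the first term has conditional mean of modulus $\lesssim\sigma|v_i|^2$. The other two have conditional means of modulus $\lesssim\zeta w_i|v_i|^2$. By (5),
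$$\|\mathcal E_2\|_1\lesssim dm\sigma^2+\zeta\gamma d\lesssim d\zeta .$$

Since $\bar R=\Psi_z(\bar R)(I-\mathcal E_1+\mathcal E_2)$, the contraction property yields
$$\|\bar R-G(z)\|\lesssim\sqrt\zeta,\qquad\|\bar R-G(z)\|_1\lesssim d\zeta .\tag{11}$$

*Step 5: Removing the assumption $\bar R\in\mathcal D$.* Write the first bound in (11) as $C_1\nu^{-C_1}\sqrt\zeta$.

Suppose this number is at most $a/4$. Replace $u$ by $\sqrt t\,u$ for $0\le t\le1$, which preserves (3). The resulting mean resolvent $\bar R_t$ is continuous in $t$ and starts within $a/4$ of $H_0^{-1}$. By Step 4, whenever it is within $a$ of $H_0^{-1}$, it is within $a/2$. Thus $\bar R_1\in\mathcal D$.

If instead the number exceeds $a/4$, then $1\lesssim\zeta$. In that case (11) follows from the trivial bound $\|\bar R-G(z)\|\le C/\nu$.

So (11) holds at every nonreal point of the circle $|z|=r$, with a factor $C\nu^{-K}$ for an absolute integer $K\ge1$.

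*Step 6: A spectral gap.* Let $\phi(x)=(1-x^2/r^2)_+^K$. Cauchy's formula and the holomorphy of $G$ give
$$\mathbb E\phi(H)=-\frac1{2\pi i}\oint_{|z|=r}(1-z^2/r^2)^K\big(\bar R(z)-G(z)\big)\,dz .$$
On the circle $|1-z^2/r^2|=2\nu/r$. This justifies Fubini's theorem and cancels the factor $\nu^{-K}$.

The projection $\Theta_s=\mathbf 1\{|H|\le r/2\}$ satisfies $\Theta_s\preceq C\phi(H)$. Hence
$$\|\mathbb E\Theta_s\|\le C\sqrt\zeta,\qquad\mathbb E\operatorname{tr}\Theta_s\le Cd\zeta .\tag{12}$$

*Step 7: Return to the error projections.* Let $\Omega$ be the event that $Y_j\succeq-\eta I$ for all $j$. Decrease $\gamma_0$ so that $12\sqrt{\gamma_0}\le\eta/2$. Lemma A.1 then gives $\mathbb P(\Omega^c)\le C\zeta$.

Work on $\Omega$. Put $D=I+\operatorname{diag}(Y_1,\dots,Y_5)$, so that $\|D^{-1}\|\le2$ and $\Gamma=J^\top D^{-1}J\succ0$. Let $\rho=\eta r^2/8$, and let $s$ run over the multiples of $\rho$ in $[0,s_0]$. There are at most $1/\rho$ of them.

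For a unit vector $y\in\mathbb R^d$, put
$$x=\mathbf 1\{s\le\Gamma<s+\rho\}y,\qquad\xi=(-D^{-1}Jx,\,x).$$
Then $|\xi|\le\sqrt5|x|$ and $H\xi=(0,(s-\Gamma)x)$. Hence $|(I-\Theta_s)\xi|\le2\rho|x|/r$. From $|x|^2=\langle\xi,(0,y)\rangle$ we get $|x|\le\sqrt5\,|\Theta_s(0,y)|+2\rho/r$, and so
$$|x|^2\le10\,|\Theta_s(0,y)|^2+8\rho^2/r^2 .$$

Let $V_0$ be the last $d\times d$ diagonal block of $10\sum_s\Theta_s$. Summing over $s$ gives $\mathbf 1\{\Gamma\le s_0\}\preceq\eta I+V_0$.

For real $t\ge-\eta$ we have $\mathbf 1_{|t|>400}\le1-(1+t)^{-1}+2\eta$. Thus, on $\Omega$,
$$\frac15\sum_j\mathbf 1\{|Y_j|>400\}\preceq I-\Gamma+2\eta I\preceq(1-s_0+3\eta)I+V_0=0.21\,I+V_0 .$$
By (12), the matrix $V=V_0+\mathbf 1_{\Omega^c}I$ has all the stated properties. ∎

**Proof of Theorem 4.2.** By equivariance, assume $\Sigma=I$. For $\gamma\le\gamma_0$, put
$$\epsilon_0=\gamma^{-2/p}L^2(d/m)^{1-2/p},\qquad u=X/\sqrt{m\epsilon_0},\qquad\epsilon=800\,\epsilon_0 .$$
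Then (3) holds, and $Y_j=(A_j-I)/\epsilon_0$ before any replacement of singular blocks. For the choices of $\gamma$ below, the assumption that the error bound is at most $1$ ensures $35\epsilon\le1/2$.

Write $Q_j=Q_\epsilon(A_j)$. A nonsingular block satisfies $Q_j\preceq\mathbf 1\{|Y_j|>400\}$. A singular block forces $V\succeq I$ in Proposition 4.1. Hence every set $S$ of five blocks satisfies
$$\frac15\sum_{j\in S}Q_j\preceq0.21\,I+V_S .\tag{13}$$

Since $K_{0.23}<35$, Lemma 3.1 gives $d_\infty(\widehat\Sigma,I)\le70\epsilon$ whenever $\frac1k\sum_jQ_j\preceq0.23\,I$. It remains to bound the probability that this condition fails. If the full sample covariance matrix is singular, then every $V_S\succeq I$, so that outcome lies in the failure events below.

(a) Average (13) over all five-element sets $S$, and let $\bar V$ be the average of the $V_S$. For $p=4$ we have $d\zeta=\gamma$. Therefore
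$$\mathbb P[\|\bar V\|>0.02]\le50\,\mathbb E\operatorname{tr}\bar V\le C\gamma .$$
Choose $\gamma=c\delta$ and use $m\ge n/(2k)$.

(b) We may assume $k\ge400$. Form $\lfloor k/5\rfloor$ disjoint sets of five blocks, and let $\bar V$ be the average of their independent matrices $V_S$. At most four blocks are left over, so $\frac1k\sum_jQ_j\preceq0.22\,I+\bar V$. Applying (2) to the matrices $V_S/C$ gives
$$\mathbb P[\|\bar V\|\ge0.01]\le d\,(C\sqrt\zeta)^{c'\lfloor k/5\rfloor}$$
for an absolute $c'>0$.

Take $\gamma$ to be a small absolute constant, so that $C\sqrt\zeta\le(2d^{p-2})^{-1/4}$. The probability is then at most $d\,(2d^{p-2})^{-2ck}$. This is at most $(2d^{p-2})^{-ck}$ once $ck(p-2)\ge1$. ∎

**Proof of Proposition 4.4.** Parts (a) and (b) share a construction. Let $\xi_1,\dots,\xi_d$ each equal $q^{-1/p}$ with probability $q$, and $1$ otherwise. We call the first value a *spike*. Let $X$ have coordinates $\varepsilon_a\xi_a/(\mathbb E\xi_1^2)^{1/2}$, with independent symmetric signs $\varepsilon_a$.

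Then $\Sigma=I$, $1\le\mathbb E\xi_1^2\le2$ and $\mathbb E\xi_1^p\le2$. The Khintchine and Jensen inequalities give (1) with $L=2$, whatever the dependence among the $\xi_a$.

Put $\epsilon_0=4(d/m)^{1-2/p}$ and $u=X/\sqrt{m\epsilon_0}$. Lemma A.1 with $\gamma=1$ shows that, with probability at least $1-6k/d$, every block satisfies
$$A_j\succeq(1-13\epsilon_0)I+\epsilon_0\sum_{i\in\text{block }j,\ |u_i|>1}u_iu_i^\top .\tag{14}$$

(a) Take all $\xi_a$ equal, with $q=\log(10k)/m$. With probability at least $0.9$, every block contains a spiked observation. Such an observation has
$$|u_i|^2\ge\Lambda:=\tfrac18\big(d/\log(10k)\big)^{2/p}.$$
For large $d$ and $m$, (14) gives, for every $j$,
$$I-A_j^{-1}\succeq-26\epsilon_0I,\qquad\lambda_{\max}(I-A_j^{-1})\ge\epsilon_0(\Lambda-13)/2 .$$

We claim that each matrix $M$ in the statement satisfies
$$M-I\succeq\sum_jt_j(I-A_j^{-1})\tag{15}$$
for some probability vector $t$. If $M$ is an input, this is the inequality $M+M^{-1}\succeq2I$. Otherwise, take $t_j$ inversely proportional to the distance from $M$ to $A_j$.

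- For $d_{AI}$, stationarity reads $\sum_jt_j\log B_j=0$. Since $\log B_j\succeq I-B_j^{-1}$, we get $M^{-1}\preceq\sum_jt_jA_j^{-1}$, which implies (15).
- For $d_{BW}$, stationarity reads $\sum_jt_jT_j=I$, where $T_j=M^{-1}\#A_j$ is the matrix geometric mean (Bhatia, Jain and Lim, 2019). Averaging $2I-T_j\preceq T_j^{-1}=M\#A_j^{-1}\preceq(M+A_j^{-1})/2$ gives (15).

Some $t_j$ is at least $1/k$. Testing (15) on the top eigenvector of that $A_j$ gives
$$\lambda_{\max}(M)-1\ge\epsilon_0\Big(\frac{\Lambda-13}{2k}-26\Big).$$
For large $d$ and $m$, this implies $d_\infty(M,I)\ge\epsilon_0\Lambda/(8k)$.

(b) Take the $\xi_a$ independent, with $q=6d^{-1/s}/m$. For large $d$, a given coordinate is spiked somewhere in a given block with probability at least $3d^{-1/s}$. So, with probability at least $1-e^{-3}$, some coordinate $a$ is spiked in each of the first $s$ blocks.

As $m\to\infty$, the probability that any observation has two spikes tends to zero. Outside that event, the observations spiked at $a$ satisfy
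$$|u_i|^2\ge\Lambda':=d^\chi/48,\qquad u_i/|u_i|=\pm e_a+o(1).$$

Let $M$ be a trace median and $\mu=d_\infty(M,I)$. We may assume $\mu\le\log2$. Put $y=M^{-1/2}e_a/|M^{-1/2}e_a|$.

Fix $j\le s$ and a unit vector $f$ in the range of $\mathbf 1\{B_j\le1\}$. The vector $x=M^{-1/2}f$ satisfies $|x|^2\le2$ and $x^\top A_jx\le x^\top Mx\le(1+2\mu)|x|^2$. By (14),
$$\langle y,f\rangle^2\le2\langle e_a,x\rangle^2\le\frac{4(2\mu+13\epsilon_0)}{\epsilon_0\Lambda'}+o(1).$$

Since $k-s\le(k-1)/2$, condition (4) forces $|\mathbf 1\{B_j\le1\}y|^2\ge1/(2k)$ for some $j\le s$. Hence $\mu\ge c\,\epsilon_0\Lambda'/k$ for large $d$ and $m$.

(c) For an absolute $c_1\in(0,1)$, choose at least $e^{c_1d}$ unit vectors whose pairwise inner products are at most $1/2$ in modulus. Put $q=c_1d/(4n)$. For each such vector $v$, and for $v=0$, let
$$P_v=(1-q)\,N(0,I)+q\,N\big(0,\,q^{-2/p}(I+vv^\top)\big).$$
These laws satisfy (1) with $L=3$, and their covariances are
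$$\Sigma_v=(1-q+q^{1-2/p})I+q^{1-2/p}vv^\top .$$

Comparing quadratic forms at $v$ shows that $d_\infty(\Sigma_v,\Sigma_{v'})\ge q^{1-2/p}/4$ for distinct chosen vectors. By convexity of relative entropy, $\mathrm{KL}(P_v^{\otimes n}\|P_0^{\otimes n})\le nq=c_1d/4$.

For $d\ge C$, Fano's inequality now shows that any estimator has error at least $q^{1-2/p}/8$ with probability at least $1/2$ under some $P_v$. ∎
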